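# STABLE LEARNERS DO NOT NOTICE ADAPTIVITY: A NONLINEAR AZUMA INEQUALITY FOR SHARED BANDIT DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bandit systems refit their models on data that those models, or their competitors, chose to collect. We show that this circular dependency costs a stable learner almost nothing. Consider any symmetric statistic of $T$ observations whose first differences are $O(1/T)$ and whose mixed second differences are $O(1/T^2)$. On a log collected by an arbitrary contextual bandit algorithm with $A$ actions, the statistic lies within $O(\log T\sqrt{\log A/T})$ of its mean on i.i.d. data from the algorithm's average policy. The bound requires no mixing, propensities, exploration floor, policy convergence or bound on model dimension, and it is optimal up to the factor $\log T$. In episodic reinforcement learning with horizon $H$, the term $\log A$ becomes $H\log A$. Bounded first differences alone do not suffice, but subsampling repairs this: $m$ random rounds of any log form a mixture of i.i.d. samples with a fraction $O(\sqrt{m\log A/T})$ of corruptions. Every robust i.i.d. procedure therefore transfers to adaptive logs with a linear increase in sample size. We show that no method improves this transfer by more than logarithmic factors.

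## 1 INTRODUCTION

A contextual bandit learner observes a context, selects an action and receives a reward. In practice its reward model is refit on the growing log, and several model configurations may share that log. The fitted models determine which data are collected, and the data determine the next models.

COMAS (Anonymous, 2026) selects among configurations in this setting. Its regret bound assumes that each configuration's performance stabilizes under shared-data retraining. That assumption is verified only for ridge regression, and nonlinear learners are left open. The obstacle is general. Guarantees for nonlinear training procedures are usually proved for i.i.d. samples, whereas martingale inequalities control sums. This raises the following question: ***When does a nonlinear learner behave on adaptively collected data as it would on i.i.d. data?*** Three difficulties arise.

① **The reference point is random.** A bandit algorithm may settle on different policies in different runs (Guo & Xu, 2025), so the trained model need not concentrate around its expectation. We compare it with i.i.d. training under the *realized* average policy.

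② **One observation can change the whole future.** Stability controls the replacement of one data point with the others held fixed. In a bandit log, replacing one reward may change every later action. We use an information budget instead: $m$ sampled rounds reveal at most $m\log A$ nats about the fresh randomness of the other rounds.

③ **The learner sees all the data.** The budget is useless when $m=T$. We show that second-order stability lets the learner's influence function be approximated from $m$ points with error $O(m^{-1/2})$. This error cancels the growth of the budget at every scale.

Our contributions are as follows.

- **A nonlinear Azuma inequality.** Every second-order stable statistic of an adaptive log concentrates around its i.i.d. value at rate $\widetilde O(T^{-1/2})$, in any dimension (Theorem 1).
- **Shared-data retraining.** The inequality covers gradient descent on smooth nonconvex losses. It reduces the stability assumption of COMAS to a statement about i.i.d. training at the average policy, for every meta-controller (Corollary 1).
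- **Adaptivity as corruption.** A subsample of linear size can be coupled with a mixture of i.i.d. samples so that few entries differ (Theorem 2).
- **Lower bounds.** Both rates are optimal up to logarithms, and neither the second-order condition nor the dependence on $A$ can be removed (Proposition 2 and Theorem 3).

### 1.1 RELATED WORKS

**Concentration of nonlinear statistics.** For independent data, bounded differences imply concentration (McDiarmid, 1989) and generalization (Bousquet & Elisseeff, 2002). Our second-order condition is the weak-interaction condition studied for independent data by Maurer (2019) and Maurer & Pontil (2019). Extensions to dependent data typically assume mixing or ergodicity (Kontorovich & Ramanan, 2008; Mohri & Rostamizadeh, 2010; Duchemin et al., 2023), which bandit logs need not have. The inequalities of Azuma (1967) and Pinelis (1994) allow arbitrary adaptivity and cover the linear case of our result. To our knowledge, no earlier inequality covers all weakly interacting statistics of a bandit log.

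**Learning from adaptive data.** Existing uniform laws require a function class of bounded sequential complexity (Rakhlin et al., 2015), or bounded classical complexity together with smoothed data (Haghtalab et al., 2024; Block et al., 2024). Importance-weighted methods use known propensities and an exploration rate (Bibaut et al., 2021). Our Assumption 1 is the smoothness condition of Haghtalab et al., but we impose no complexity condition.

**Subsampling and information bounds.** Blanc (2023) uses subsampling against adaptive queries to an i.i.d. dataset. Blanc & Valiant (2025) reduce adaptive corruption to oblivious corruption with a polynomial increase in sample size. Finite de Finetti theorems (Berta et al., 2024) approximate small subsamples by mixtures of product laws, whose components need not arise from a policy in the true environment. Our proofs borrow information-theoretic bias bounds (Russo & Zou, 2016; Xu & Raginsky, 2017), their per-sample and chained forms (Bu et al., 2020; Asadi et al., 2018), Maurey's sampling argument (Pisier, 1981), and a one-point-at-a-time expansion of functionals of empirical measures (Chassagneux et al., 2022).

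## 2 PRELIMINARIES

**Adaptive logs.** Let $Z_1,\dots,Z_T$, with $T\ge2$, take values in a standard Borel space $\mathcal Z$. Let $Z_0$ be a random seed and $\mathcal H_t=(Z_0,\dots,Z_t)$. Write $P_t$ for the conditional law of $Z_t$ given $\mathcal H_{t-1}$, and set

$$\widehat P=\frac1T\sum_{t=1}^T\delta_{Z_t},\qquad \bar P=\frac1T\sum_{t=1}^TP_t .$$

Both measures are random. All functions are measurable, logarithms are natural, and $\mathrm{TV}\in[0,1]$ denotes total variation distance.

**Assumption 1** (Bounded control)**.** *There are a fixed probability measure $\mu$ and a constant $c$ such that $P_t\le e^c\mu$ almost surely for every $t$.*

Our bounds in expectation need only the smaller quantity

$$\bar c=\frac1T\sum_{t=1}^T c_t\le c,\qquad c_t=\mathbb E\,\mathrm{KL}(P_t\|\mu).$$

**Contextual bandits.** Let $Z_t=(x_t,a_t,y_t)$, with i.i.d. contexts, $A\ge2$ actions and a fixed reward law given $(x_t,a_t)$. The policy $\pi_t$ may depend arbitrarily on $\mathcal H_{t-1}$ and may be deterministic. Assumption 1 holds with $c=\log A$, where $\mu$ is the law of a round under uniform actions. The measure $\bar P$ is the law of a round under the average policy $\bar\pi_T=T^{-1}\sum_t\pi_t$ in the same environment.

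The same applies when $Z_t$ is an episode of length $H$ in a fixed, possibly partially observed, environment. Then $c=H\log A$, and $\bar P$ is the law of an episode that follows a uniformly chosen $\pi_t$.

**Stable statistics.** For $z,z'\in\mathcal Z^n$, let $z^{i}$ be $z$ with coordinate $i$ replaced by $z'_i$. Let $z^{ij}$ have both coordinates $i$ and $j$ replaced.

**Definition 1** (Stability)**.** *A symmetric function $F:\mathcal Z^n\to\mathbb R^d$ is $(L_1,L_2)$-stable if, for all $z,z'$ and $i\ne j$,*

$$\|F(z)-F(z^i)\|\le \frac{L_1}{n},\qquad \|F(z)-F(z^i)-F(z^j)+F(z^{ij})\|\le\frac{L_2}{n^2}.$$

The norm is Euclidean. The value $F(z)$ may be a trained parameter vector, a prediction or a test statistic.

**Performance measure.** The *i.i.d. value* of $F$ under a law $Q$ is

$$G(Q)=\int F\,dQ^{\otimes n}.$$

We bound the distance between $F$ on the log and $G(\bar P)$. The latter is what training would return on average if the policy $\bar\pi_T$ were frozen and used to collect fresh data.

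## 3 REFITTING ON THE FULL SHARED DATASET

### 3.1 THE CONCENTRATION INEQUALITY

We first state the main guarantee. All proofs are in Appendix A.

**Theorem 1** (Nonlinear Azuma inequality)**.** *Let $F:\mathcal Z^T\to\mathbb R^d$ be $(L_1,L_2)$-stable. For every adaptive log,*

$$\mathbb E\,\|F(Z_1,\dots,Z_T)-G(\bar P)\|\le\frac{L_1}{\sqrt T}+30L_2\log(eT)\sqrt{\frac{\bar c+3}{T}}. \tag{1}$$

*Under Assumption 1, with probability at least $1-\delta$,*

$$\|F(Z_1,\dots,Z_T)-G(\bar P)\|\le\frac{L_1}{\sqrt T}\left(1+\sqrt{\tfrac12\log\tfrac1\delta}\right)+30L_2\log(eT)\sqrt{\frac{c+5}{T}}. \tag{2}$$

The dimension does not appear, so finite-dimensional projections extend the theorem to separable Hilbert spaces. For sample averages $L_2=0$, and (2) has the Azuma–Pinelis form. Bounded U-statistics of any fixed order have bounded $L_1$ and $L_2$.

**Proof outline.** The statistic is within $L_2/(4T)$ of $G(\widehat P)$. The difference $G(\widehat P)-G(\bar P)$ is an integral of influence functions against $\widehat P-\bar P$. These functions depend on the entire log, so the integral is not a martingale. We approximate them from samples of sizes $m=1,4,16,\dots$. Consecutive approximations differ by $O(L_2/\sqrt m)$. By the information budget, a function of unit size built from $m$ sampled points has integral $O(\sqrt{m(\bar c+1)/T})$. Each of the $O(\log T)$ scales therefore contributes $O(L_2\sqrt{(\bar c+1)/T})$. Applying (1) to the process conditioned on a bad event gives (2).

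### 3.2 STABLE RETRAINING OF NONLINEAR CONFIGURATIONS

Consider $s$ steps of gradient descent from a fixed initialization:

$$\theta\leftarrow\theta-\eta\Big(\lambda\theta+\frac1n\sum_{i=1}^n\nabla\ell(\theta,z_i)\Big).$$

**Proposition 1** (Gradient descent is stable)**.** *Suppose $\|\nabla\ell\|\le B$, $\|\nabla^2\ell\|_{\rm op}\le B$, and $\nabla^2\ell$ is $B$-Lipschitz in $\theta$. The final iterate is $(2\omega,\,4\omega^2(\omega+2))$-stable in each of the following cases:*

1. *$\lambda=0$ and $\omega=e^{\eta sB}-1$, with no convexity assumed;*
2. *$\ell$ is convex, $\lambda>0$, $\eta\le1/(B+\lambda)$ and $\omega=B/\lambda$.*

*If a map and its derivative are both $B'$-Lipschitz, composing with it takes $(L_1,L_2)$-stable statistics to $(B'L_1,\,B'(L_2+L_1^2))$-stable ones.*

The first-order part is standard (Hardt et al., 2016). The constants depend on derivative bounds and on training time or regularization, but not on the number of parameters.

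Now let $K$ configurations share a bandit log with mean rewards in $[0,1]$. After $t$ rounds, configuration $k$ produces a score vector $U_{k,t}(x)\in\mathbb R^A$, including any exploration bonus. Let $u_{k,t}(\pi;x)$ be its mean when trained on $t$ i.i.d. rounds from $\pi$.

Fix a limiting score $u_k^\infty$ whose greedy policy has expected reward $g(k)$. As in COMAS, assume that the gap between its two largest entries is at most $v$ with probability at most $C_{\rm mar}v^\kappa$, for every $v\ge0$. Put

$$e_{k,t}=\sup_x\|u_{k,t}(\bar\pi_t;x)-u_k^\infty(x)\|_\infty .$$

**Corollary 1** (Drift under shared data)**.** *Suppose each $U_{k,t}(x)$ is an $(L_{1,t},L_{2,t})$-stable function of the log. Let $w_t$ be the right side of (2) with these constants, $T=t$, $c=\log A$ and failure probability $\delta/(2Kt^3)$. For every meta-controller, with probability at least $1-\delta$, the expected reward $V_{k,t}$ of acting greedily on $U_{k,t}$ satisfies*

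$$|V_{k,t}-g(k)|\le t^{-1}+C_{\rm mar}(2w_t+2e_{k,t})^\kappa\qquad\text{for all }k\text{ and all }t\ge2 .$$

**Comparison with the ridge analysis.** With bounded stability constants, $e_{k,t}=\widetilde O(t^{-1/2})$ and $\kappa\le2$, the drift is $\widetilde O(t^{-\kappa/2})$. This is the rate that COMAS obtains for ridge regression.

The term $e_{k,t}$ involves only i.i.d. training. It is controlled by any i.i.d. guarantee that is uniform over a set of policies containing $\bar\pi_t$, whether or not $\bar\pi_t$ converges. For a misspecified learner, the limiting score can depend on the policy. The corollary then reduces stabilization to convergence of $\bar\pi_t$ and of the i.i.d. scores at its limit, which we do not claim in general.

## 4 REFITTING ON A SUBSAMPLE

Many procedures are stable only to first order, or are merely robust to outliers. For these we draw $m$ rounds uniformly with replacement, as a replay buffer does. Given $\mathcal H_T$, let $S\sim\widehat P^{\otimes m}$ be this subsample, and let $S'\sim\bar P^{\otimes m}$ be a fresh sample from the average policy. Write $d_H$ for Hamming distance.

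**Theorem 2** (Adaptivity is a small corruption)**.** *Let $Y$ be any function of $\mathcal H_T$ with at most $M$ values. The laws of $(Y,S)$ and $(Y,S')$ have a coupling in which the two copies of $Y$ agree and*

$$\mathbb E\,\frac{d_H(S,S')}{m}\le\sqrt{\frac{m(\bar c+1)+\log M}{T}}. \tag{3}$$

*Moreover, suppose Assumption 1 holds, $m\le T$, and $F:\mathcal Z^m\to\mathbb R$ has first differences at most $L_1/m$. Then, with probability at least $1-\delta$,*

$$|F(S)-G(\bar P)|\le L_1\left(\sqrt{\frac{m(c+3)}{T}}+\sqrt{\frac{2\log(4/\delta)}{m}}\right). \tag{4}$$

To apply the coupling, fix an environment and a statistical task. Suppose the acceptable outputs depend on the sampling law only through a label with at most $M$ values. For example, the label may record whether a coverage condition holds, with every output acceptable when it fails.

Call a procedure *$(m,\varepsilon,\delta_0)$-robust* if the following holds for every fixed policy, including mixtures. With probability at least $1-\delta_0$ over $m$ i.i.d. rounds, its output is acceptable after any replacement of at most $\varepsilon m$ rounds.

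**Corollary 2** (Linear transfer)**.** *An $(m,\varepsilon,\delta_0)$-robust procedure, run on $S$, returns an output acceptable for $\bar P$ with probability at least $1-\delta_0-\delta$ whenever*

$$T\ge\frac{m(\bar c+1)+\log M}{\varepsilon^2\delta^2}.$$

The procedure is unchanged and needs no information about the collecting algorithm.

## 5 LOWER BOUNDS

We first examine the hypotheses and the rate of Theorem 1.

**Proposition 2** (Limits of full-data concentration)**.** *Let $T$ be even.*

1. *For $2\le A\le2^T$, there are an $A$-action bandit log and a $(4,16)$-stable real statistic with $\mathbb E[F-G(\bar P)]=\Omega(\sqrt{\log A/T})$.*
2. *There are a two-action bandit log and a symmetric statistic with first differences at most $1/T$ such that $|F-G(\bar P)|\ge1/64$ always.*

We next show that no use of the log substantially improves Corollary 2. The task is to detect linear signal. Estimators of this kind, which use fewer samples than dimensions (Kong & Valiant, 2018), underlie the model-selection method of Foster et al. (2019).

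Each context consists of $A=d$ independent $N(0,I_d)$ vectors. The agent selects one of them, $X$, and receives $y\in\{-1,1\}$. For the law $Q$ of a round, define $s(Q)=\|\mathbb E_Q[yX]\|$. A test must output $0$ if $s(Q)=0$ and $1$ if $s(Q)\ge\gamma$. On an adaptive log, $Q=\bar P$.

**Theorem 3** (The transfer is nearly optimal)**.** *There are absolute constants $\gamma,c_0,C_0>0$ such that the following holds for all large $d$. Let $C_0\sqrt{d\log d}\le m\le d/\log d$ and $\varepsilon=c_0\sqrt{m/(d\log d)}$.*

1. *One test is $(m,\varepsilon,0.01)$-robust for every reward law.*
2. *There is a deterministic agent such that every test based on its entire ordered log of $T=\lfloor c_0d\rfloor$ rounds errs with probability at least $1/3$ for some reward law. The test may know the agent.*

Thus $\Omega(m/(\varepsilon^2\log A))$ adaptive rounds can be necessary, while $O(m\log A/\varepsilon^2)$ always suffice at constant confidence and constant $M$. The tradeoff in part 1 parallels robust Gaussian mean testing (Canonne et al., 2023). We prove it directly because the policy distorts the Gaussian law.

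## 6 CONCLUSION

Up to an error of $\widetilde O(T^{-1/2})$, adaptively collected data affect a second-order stable learner only through the average policy that collected them. First-order stable and robust procedures recover their i.i.d. behavior after subsampling, at a nearly optimal cost. It remains open whether the factor $\log T$ in Theorem 1 is necessary, and whether worst-case stability can be replaced by an average-case condition.

## A LEFTOVER PROOFS

Lemmas 1–3 concern the adaptive process. Lemmas 4 and 5 concern stable statistics and involve no adaptivity. Section A.3 combines them to prove Theorem 1. We may assume $\bar c<\infty$ throughout.

### A.1 THE INFORMATION BUDGET

A *sampling list* $\sigma$ consists of $m$ times $s_1,\dots,s_m$, each marked *real* or *fresh*. Repetitions are allowed. A real entry gives $S_i=Z_{s_i}$. A fresh entry gives $S_i\sim P_{s_i}$, drawn independently given $\mathcal H_T$. Let $R$ be the set of real times.

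**Lemma 1** (Information budget)**.** *For a fixed sampling list and any random variable $Y$ with at most $M$ values,*

$$\sum_{t\notin R}I(Z_t;S,Y\mid\mathcal H_{t-1})\le\sum_{i=1}^mc_{s_i}+\log M .$$

*Proof.* We compute one relative entropy in two orders.

Fix versions of the kernels $P_t$ on all histories. Let $\mathbb P$ be the joint law of $\mathcal H_T$ and the fresh entries. Define $\mathbb Q$ in the same way, except that the fresh entries and the variables $Z_t$, $t\in R$, are drawn independently from $\mu$. The chain rule in time order gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_{t\in R}c_t+\sum_{i\text{ fresh}}c_{s_i}\le\sum_ic_{s_i}.$$

Under $\mathbb Q$, all of $S$ can be drawn before the process runs. Hence, for $t\notin R$, the $\mathbb Q$-law of $Z_t$ given $(\mathcal H_{t-1},S)$ is $P_t$. Apply the chain rule again, revealing $(Z_0,S)$ first and the remaining $Z_t$ in time order. Dropping the first, nonnegative, term gives

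$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\sum_{t\notin R}I(Z_t;S\mid\mathcal H_{t-1}).$$

Finally, $\sum_tI(Z_t;Y\mid S,\mathcal H_{t-1})\le\log M$ by the chain rule for mutual information. Adding these bounds proves the claim. □

**Lemma 2** (A test function built from $m$ points)**.** *Fix $\lambda\in[0,1]$. Given $\mathcal H_T$, let $S$ consist of $m\ge1$ i.i.d. draws from $(1-\lambda)\bar P+\lambda\widehat P$. Let $h:\mathcal Z\times\mathcal Z^m\to\mathbb R^d$ be bounded. Suppose that, almost surely, $\mathbb E[\|h(z,S)\|^2\mid\mathcal H_T]\le v^2$ for all $z$. Then*

$$\mathbb E\Big\|\int h(z,S)\,(\widehat P-\bar P)(dz)\Big\|\le v\sqrt{\frac{2\pi m(\bar c+3)}{T}}.$$

*Proof.* We compare each observation with a fresh copy in Hellinger distance, and then reduce vectors to scalars by a Gaussian projection.

Generate $S$ from a random list $\sigma$, independent of $\mathcal H_T$. Its entries are independent, have uniform times, and are real with probability $\lambda$.

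First let $h$ be scalar, and let $Y\in\{-1,1\}$ be the sign of the integral. Draw $Z_t'\sim P_t$ independently of everything else given $\mathcal H_T$. Then

$$\mathbb E\Big|\int h\,d(\widehat P-\bar P)\Big|=\frac1T\sum_t\mathbb E\big[Yh(Z_t,S)-Yh(Z'_t,S)\big].$$

Given $\sigma$, let $p_t$ and $q_t$ be the laws of $(\mathcal H_{t-1},S,Y,Z_t)$ and $(\mathcal H_{t-1},S,Y,Z_t')$. Their relative entropy is the mutual information in Lemma 1. Put $D_t^2=\int(\sqrt{dp_t}-\sqrt{dq_t})^2$, which is at most $\min\{2,\mathrm{KL}(p_t\|q_t)\}$. Using the bound $2$ on real times and Lemma 1 elsewhere,

$$\mathbb E_\sigma\sum_tD_t^2\le2m+m\bar c+\log2\le m(\bar c+3).$$

For any $f$, Cauchy–Schwarz gives $|\int f\,d(p_t-q_t)|\le D_t\,(2\int f^2d(p_t+q_t))^{1/2}$. A second application, over $(t,\sigma)$, yields

$$\mathbb E\Big|\int h\,d(\widehat P-\bar P)\Big|\le\sqrt{\frac{m(\bar c+3)}{T}}\,\Big(2\,\mathbb E\int h^2\,d(\widehat P+\bar P)\Big)^{1/2}. \tag{5}$$

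For vector-valued $h$, apply (5) to $\langle\xi,h\rangle$ and average over $\xi\sim N(0,I_d)$. The left side becomes $\sqrt{2/\pi}$ times the expected norm. By Jensen's inequality, the last factor averages to at most $2v$. □

**Lemma 3** (Conditioning on an event)**.** *Suppose Assumption 1 holds. Condition on an event determined by $\mathcal H_T$ that has probability $e^{-L}$. Let $P_t^*$, $\bar P^*$, $\bar c^*$ and $\mathbb E^*$ refer to the conditioned process. Then*

$$\bar c^*\le c+\frac LT,\qquad \mathbb E^*\,\mathrm{TV}(\bar P^*,\bar P)\le\sqrt{\frac{L}{2T}}.$$

*Proof.* The conditioned law has relative entropy $L$ with respect to the original law. The chain rule therefore gives $\sum_t\mathbb E^*\mathrm{KL}(P_t^*\|P_t)\le L$. Since $P_t\le e^c\mu$, we have $\mathrm{KL}(P_t^*\|\mu)\le\mathrm{KL}(P_t^*\|P_t)+c$, which proves the first bound. The second follows from convexity of total variation, Pinsker's inequality and Jensen's inequality. □

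### A.2 INFLUENCE FUNCTIONS OF STABLE STATISTICS

Let $F:\mathcal Z^n\to\mathbb R^d$ be $(L_1,L_2)$-stable, and define the symmetric multilinear form

$$\mathsf M(Q_1,\dots,Q_n)=\int F\,d(Q_1\otimes\dots\otimes Q_n).$$

Fix $z_0\in\mathcal Z$. The influence function at $Q$ is $\psi_Q(z)=n\,\mathsf M(\delta_z-\delta_{z_0},Q,\dots,Q)$.

**Lemma 4** (Calculus of the i.i.d. value)**.** *For all probability measures $Q,Q'$, write $\tau=\mathrm{TV}(Q,Q')$. Then*

$$\|\psi_Q(z)\|\le L_1,\qquad\|G(Q')-G(Q)\|\le L_1\tau,\qquad\|\psi_{Q'}(z)-\psi_Q(z)\|\le L_2\tau,$$

$$\Big\|G(Q')-G(Q)-\int\psi_Q\,d(Q'-Q)\Big\|\le\tfrac12L_2\tau^2. \tag{6}$$

*If $Q$ is the empirical measure of $z_1,\dots,z_n$, then $\|F(z)-G(Q)\|\le L_2/(4n)$.*

*Proof.* The first four bounds follow by differentiating along a segment. The last uses symmetry to cancel first-order terms.

The signed measure $Q'-Q$ is $\tau$ times a difference of probability measures. By Definition 1, $\mathsf M$ has norm at most $L_1/n$ when one argument is a difference of probability measures and the others are probability measures. With two such differences, the bound is $L_2/n^2$. Differentiating $G$ twice and $\psi$ once along $Q+u(Q'-Q)$ gives the first four bounds.

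For the last claim, let $Q_i=(1-u)\delta_{z_i}+uQ$ and $\phi(u)=\mathsf M(Q_1,\dots,Q_n)$. Then $\phi(0)=F(z)$ and $\phi(1)=G(Q)$. Write $Q_{-ij}$ for the arguments other than $i$ and $j$. We have

$$\phi'(u)=\frac1n\sum_{i\ne j}\mathsf M(\delta_{z_j}-\delta_{z_i},Q_j,Q_{-ij})=\frac1n\sum_{i<j}\mathsf M(\delta_{z_j}-\delta_{z_i},Q_j-Q_i,Q_{-ij}).$$

Since $Q_j-Q_i=(1-u)(\delta_{z_j}-\delta_{z_i})$, it follows that $\|\phi'(u)\|\le(1-u)L_2/(2n)$. Integrate over $[0,1]$. □

An empirical measure can be at total variation distance one from its source. The next lemma shows that their influence functions are nevertheless close.

**Lemma 5** (Sampling the influence function)**.** *Let $Q_m$ be the empirical measure of $m$ i.i.d. draws $S_1,\dots,S_m$ from $Q$. For every $z$,*

$$\mathbb E\,\|\psi_{Q_m}(z)-\psi_Q(z)\|^2\le\frac{9L_2^2}{m}.$$

*Proof.* We bound the bias of $G$ first, and pass to its derivative by a finite difference.

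Fix $\eta\in(0,1]$ and $w\in\mathcal Z$, and put $G_w(Q)=G((1-\eta)Q+\eta\delta_w)$. Move from $Q$ to $Q_m$ through the measures

$$\frac1m\sum_{j\le i}\delta_{S_j}+\Big(1-\frac im\Big)Q,\qquad i=0,\dots,m.$$

Step $i$ adds $(\delta_{S_i}-Q)/m$. This increment has conditional mean zero and moves the measure by at most $1/m$ in total variation. The linear terms in (6) thus vanish in expectation, and

$$\|\mathbb E\,G_w(Q_m)-G_w(Q)\|\le\frac{L_2}{2m}.$$

For every probability measure $Q'$, two applications of (6) at $Q'$ give

$$\Big\|\psi_{Q'}(z)-\frac{G_z(Q')-G_{z_0}(Q')}{\eta}\Big\|\le L_2\eta .$$

Use this at $Q'=Q$ and $Q'=Q_m$, with $\eta=(2m)^{-1/2}$. We obtain

$$\|\mathbb E\,\psi_{Q_m}(z)-\psi_Q(z)\|\le2L_2\eta+\frac{L_2}{m\eta}=\frac{\sqrt8\,L_2}{\sqrt m}.$$

Replacing one draw changes $\psi_{Q_m}(z)$ by at most $L_2/m$. The Efron–Stein inequality, summed over coordinates, bounds its variance by $L_2^2/(2m)$. Add the squared bias. □

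### A.3 PROOF OF THEOREM 1

We chain the approximations of Lemma 5 and charge each scale to Lemma 2.

**Expectation.** Put $\Delta=\widehat P-\bar P$ and $Q_\lambda=\bar P+\lambda\Delta$. Then

$$G(\widehat P)-G(\bar P)=\int_0^1\!\!\int\psi_{Q_\lambda}\,d\Delta\,d\lambda .$$

Fix $\lambda$ and let $J=\lceil\log_4T\rceil$. Given $\mathcal H_T$, draw $4^J$ i.i.d. points from $Q_\lambda$. Let $R_j$ be the empirical measure of the first $4^j$ points, and let $R_{-1}=\delta_{z_0}$. Decompose

$$\psi_{Q_\lambda}=\psi_{R_{-1}}+\sum_{j=0}^J(\psi_{R_j}-\psi_{R_{j-1}})+(\psi_{Q_\lambda}-\psi_{R_J}).$$

Write $\beta=L_2\sqrt{(\bar c+3)/T}$. We bound the expected norm of each term's integral against $\Delta$.

- The function $\psi_{R_{-1}}$ is deterministic and bounded by $L_1$. Its integral is an average of martingale differences, so it contributes at most $L_1/\sqrt T$.
- The term $j=0$ depends on one point and is bounded by $L_2$. By Lemma 2, it contributes at most $\sqrt{2\pi}\,\beta$.
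- For $j\ge1$, the term depends on $m=4^j$ points. Apply Lemma 5 conditionally on $\mathcal H_T$. At every $z$, the term has root mean square at most $3L_2/\sqrt m+6L_2/\sqrt m$. By Lemma 2, it contributes at most $9\sqrt{2\pi}\,\beta\le23\beta$.
- The last term has conditional root mean square at most $3L_2/\sqrt T$ at every $z$. Integrating separately against $\widehat P$ and $\bar P$, it contributes at most $6L_2/\sqrt T$.

Integrate over $\lambda$ and add $\|F-G(\widehat P)\|\le L_2/(4T)$ from Lemma 4. The total is at most $L_1/\sqrt T+(7+23J)\beta$. Since $7+23J\le30\log(eT)$, this proves (1).

**Tail bound.** We always have $\|F-G(\bar P)\|\le L_1$, so (2) is trivial if $\log(1/\delta)\ge2T$. Otherwise, suppose the event that (2) fails has probability $e^{-L}>\delta$, and condition on it. Lemma 3 gives $\bar c^*\le c+2$. Apply (1) to the conditioned process and use the Lipschitz bound on $G$:

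$$\mathbb E^*\|F-G(\bar P)\|\le\frac{L_1}{\sqrt T}+30L_2\log(eT)\sqrt{\frac{c+5}{T}}+L_1\sqrt{\frac{L}{2T}}.$$

This is at most the right side of (2), which the integrand exceeds almost surely under the conditioning. This is a contradiction. □

### A.4 SHARED-DATA RETRAINING

*Proof of Proposition 1.* We track first and second differences through the iterations.

Let $f$ have a $B$-Lipschitz derivative. Given four points $\theta^{00},\theta^{10},\theta^{01},\theta^{11}$, put

$$u=\theta^{10}-\theta^{00},\qquad v=\theta^{01}-\theta^{00},\qquad D=\theta^{11}-\theta^{10}-\theta^{01}+\theta^{00}.$$

Adding and subtracting $f(\theta^{00}+u+v)$ shows that

$$f(\theta^{11})-f(\theta^{10})-f(\theta^{01})+f(\theta^{00})=\bar HD+r,\qquad\|r\|\le B\|u\|\|v\|, \tag{7}$$

where $\bar H$ is an average of derivatives of $f$. This proves the statement about composition.

Let $\rho=1+\eta B$ in case 1 and $\rho=1-\eta\lambda$ in case 2. For any nonnegative combination $\bar H$ of Hessians with total weight at most one, $\|I-\eta(\lambda I+\bar H)\|_{\rm op}\le\rho$. In both cases $\eta B\sum_{j<s}\rho^j\le\omega$.

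The norms of first differences satisfy $p_{j+1}\le\rho p_j+2\eta B/n$. They are therefore at most $p=2\omega/n$.

For second differences, apply (7) to the gradients of the $n-2$ unchanged observations. Each of the two changed observations adds at most $2\eta Bp/n$. Their norms thus satisfy $q_{j+1}\le\rho q_j+\eta B(p^2+4p/n)$, which gives $q_s\le4\omega^2(\omega+2)/n^2$. □

*Proof of Corollary 1.* We apply Theorem 1 at each context and then use the margin argument of COMAS.

For fixed $k,t,x$, the event $\|U_{k,t}(x)-u_{k,t}(\bar\pi_t;x)\|>w_t$ has probability at most $\delta/(2Kt^3)$. By Fubini's theorem and Markov's inequality, the contexts where it occurs have mass at most $1/t$, except with probability $\delta/(2Kt^2)$. These exceptional probabilities sum to at most $\delta$.

At every other context, each score is within $w_t+e_{k,t}$ of its limit. The greedy action can then differ from the limiting one only if the limiting gap is at most $2w_t+2e_{k,t}$. Mean rewards lie in $[0,1]$, so the value difference is at most the probability of disagreement. □

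### A.5 SUBSAMPLING

*Proof of Theorem 2.* We turn fresh entries into real entries one at a time.

We may assume $m\le T$, since (3) is otherwise trivial. Let $\nu_i$ be the law of $(Y,S)$ for a list with independent uniform times whose first $i$ entries are real and whose other entries are fresh. Then $\nu_0$ and $\nu_m$ are the two laws in the theorem.

To compare $\nu_i$ with $\nu_{i-1}$, fix the other $m-1$ times. The time of entry $i$ coincides with another real time with probability at most $(i-1)/T$. Off this event, apply Pinsker's inequality and Lemma 1 to the list of the other entries. Jensen's inequality gives

$$\mathrm{TV}(\nu_i,\nu_{i-1})\le\frac{i-1}{T}+\sqrt{\frac{m\bar c+\log M}{2T}}.$$

The two laws have the same marginal on $(Y,S_{-i})$. They can therefore be coupled so that these variables agree and entry $i$ differs with probability $\mathrm{TV}(\nu_i,\nu_{i-1})$. Gluing the $m$ couplings yields

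$$\mathbb E\,\frac{d_H(S,S')}{m}\le\frac{m}{2T}+\sqrt{\frac{m\bar c+\log M}{2T}}\le\sqrt{\frac{m(\bar c+1)+\log M}{T}}.$$

This proves (3).

For (4), put $L=\log(4/\delta)$. The claim is trivial if $L\ge2T$, so assume otherwise. Taking $M=1$ in (3) shows, for every adaptive process, that

$$|\mathbb E[G(\widehat P)-G(\bar P)]|\le L_1\sqrt{m(\bar c+1)/T}.$$

The function $G$ is $L_1$-Lipschitz in total variation, which uses only first differences. Apply the conditioning argument of Section A.3 to each tail separately. With probability at least $1-\delta/2$,

$$|G(\widehat P)-G(\bar P)|\le L_1\sqrt{m(c+3)/T}+L_1\sqrt{L/(2T)}.$$

Given $\mathcal H_T$, McDiarmid's inequality gives $|F(S)-G(\widehat P)|\le L_1\sqrt{L/(2m)}$ with probability at least $1-\delta/2$. Add the two bounds and use $m\le T$. □

*Proof of Corollary 2.* Let $Y$ be the label of $\bar P$. The law of $(Y,S')$ is a mixture over fixed policies of a label and an i.i.d. sample. With probability at least $1-\delta_0$, every dataset within distance $\varepsilon m$ of $S'$ therefore gives an output acceptable for $Y$. By (3) and Markov's inequality, $S$ lies within that distance with probability at least $1-\delta$. □

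### A.6 LOWER BOUNDS

*Proof of Proposition 2.* The first example exploits selection bias. The second avoids collisions, as in a lower bound of Blanc & Valiant (2025). Rewards play no role in either.

**Part 1.** Let contexts be uniform on $\{-1,1\}^A$, and put $n=T/2$. The agent plays action $1$ for $n$ rounds. Thereafter it plays a fixed maximizer of $W_a=\sum_{t\le n}x_t(a)$. Let

$$F=\frac{1}{T(T-1)}\sum_{s\ne t}x_s(a_t).$$

This statistic is $(4,16)$-stable, and $G=0$ under every fixed policy. On the log, only pairs with $s\le n<t$ have nonzero mean. Hence $\mathbb EF=\mathbb E\max_aW_a/(2(T-1))$.

Split the $n$ steps into $j=\lceil\log_{11}A\rceil\le n$ blocks, each of length at least $n/(2j)$. By the Paley–Zygmund inequality and symmetry, a block sum is at least half the square root of its length with probability at least $3/32>1/11$. Thus

$$\Pr\big(W_a\ge\sqrt{nj/8}\big)\ge11^{-j}\ge\frac1{11A}.$$

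The walks are independent. Applying Jensen's inequality to $W_1$,

$$\mathbb E\max_aW_a\ge\mathbb E\max\{0,W_2,\dots,W_A\}\ge(1-e^{-1/22})\sqrt{nj/8}.$$

This gives $\mathbb EF=\Omega(\sqrt{\log A/T})$.

**Part 2.** Let contexts be uniform on $\{1,\dots,T\}$. The agent plays action $1$ exactly when the context is new. Let $F$ be $1/T$ times the number of contexts that occur at least twice with action $1$. Its first differences are at most $1/T$, and $F=0$ on the log.

At least $T/2$ contexts are unseen in the first $T/2$ rounds, and each has $\bar\pi_T(1\mid x)\ge1/2$. In $T$ i.i.d. rounds from $\bar\pi_T$, each of them is counted with probability at least

$$\binom T2(2T)^{-2}\Big(1-\frac1{2T}\Big)^{T-2}\ge\frac1{32}.$$

Hence $G(\bar P)\ge1/64$. □

*Proof of Theorem 3.* We prove part 2 first, since it determines $\gamma$. The agent chooses rounds whose rewards look like fair coins, although they depend on the hidden parameter.

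**The agent.** Under the null, $y$ is a fair sign. Under the alternative, $\theta$ is uniform on the unit sphere and $\mathbb E[y\mid X]=h(\langle\theta,X\rangle)$, where $h=\frac12\tanh$.

Let $\nu_t$ be the probability measure on the sphere with density proportional to $\prod_{s<t}(1+y_sh(\langle\theta,X_s\rangle))$. Under the alternative, it is the posterior. Its density is at most $3^T$. The agent selects a candidate minimizing $|p_t(x)|$, where

$$p_t(x)=\int h(\langle\theta,x\rangle)\,\nu_t(d\theta).$$

**The logs are indistinguishable.** The function $p_t$ is odd and $1$-Lipschitz. By Gaussian isoperimetry (Ledoux, 2001), a $1$-Lipschitz function with median zero has absolute value at most $u$ with probability at least $2\Phi(u)-1$, where $\Phi$ is the standard normal distribution function. This is at least $u/2$ for $u\le1$. The $d$ candidates are independent, so

$$\mathbb E\,p_t(X_t)^2\le\int_0^\infty2ue^{-ud/2}\,du=\frac{8}{d^2}.$$

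A sign with mean $p$ has relative entropy at most $p^2$ from a fair sign. By the chain rule, the relative entropy between the log under the mixture alternative and under the null is at most $8T/d^2=o(1)$.

**The average policy has signal.** Let $k=\lceil2\log_2d\rceil$, $r=1/200$ and $c_0\le1/10$. By concentration on the sphere (Ledoux, 2001), for large $d$ the points within distance $1/2$ of a fixed subspace of dimension at most $k$ have uniform measure at most $e^{-d/4}$. Their $\nu_t$-measure is at most $3^Te^{-d/4}\le e^{-d/8}$.

Put $q(x)=\nu_t(|\langle\theta,x\rangle|\le r)$, and draw $\theta_1,\dots,\theta_k$ independently from $\nu_t$. Except with probability $ke^{-d/8}$, each is at distance at least $1/2$ from the span of its predecessors. In that case, for Gaussian $x$, each $\langle\theta_i,x\rangle$ has conditional standard deviation at least $1/2$ given the preceding ones. Therefore

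$$\mathbb E_xq(x)^k\le(2r)^k+ke^{-d/8}.$$

Markov's inequality gives $\Pr_x(q(x)\ge1/50)\le2/d^2$ for large $d$. Given the past and the current candidates, $\theta$ has law $\nu_t$. A union bound over the candidates now gives

$$\Pr(|\langle\theta,X_t\rangle|\le r)\le\frac1{50}+\frac2d\le\frac1{40}.$$

Average over $t$ and apply Markov's inequality. With probability at least $19/20$, we have $\bar P(|\langle\theta,X\rangle|\le r)\le1/2$, and then

$$s(\bar P)\ge\mathbb E_{\bar P}\big[\langle\theta,X\rangle\,h(\langle\theta,X\rangle)\big]\ge\frac{rh(r)}2=:\gamma .$$

Under the null, $s(\bar P)=0$. A test with error below $1/3$ for every reward law would output $1$ with probability below $1/3$ under the null and above $0.6$ under the mixture. This contradicts Pinsker's inequality and proves part 2.

**The robust test.** Consider $m$ i.i.d. rounds under any fixed policy. Put $v_i=y_iX_i$. Let $\Gamma_{ij}=\langle v_i,v_j\rangle$ for $i\ne j$, let $\Gamma_{ii}=0$, and set

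$$W=\mathbf 1^\top\Gamma\mathbf 1,\qquad\Lambda=30\sqrt{md\log d}.$$

Call a sample *regular* if $\|\Gamma\|_{\rm op}\le\Lambda$ and $\|\Gamma\mathbf 1\|_\infty\le\Lambda$.

We first show that the sample is regular with probability $1-o(1)$. The law of $X_i$ is at most $d$ times the standard Gaussian law. The singular values of a $d\times m$ Gaussian matrix lie within $\sqrt m+u$ of $\sqrt d$, except with probability $2e^{-u^2/2}$ (Davidson & Szarek, 2001). Take $u=2\sqrt{m\log d}$ and pay the density factor $d^m$. With probability $1-o(1)$, the Gram matrix of the $v_i$ is within $\Lambda/2$ of $dI$, and the largest singular value is at most $4\sqrt d$. Removing the diagonal gives $\|\Gamma\|_{\rm op}\le\Lambda$.

On this event, $w_i=\sum_{j\ne i}v_j$ has norm at most $4\sqrt{md}$. Since $X_i$ is independent of $w_i$,

$$\Pr\big(|\langle X_i,w_i\rangle|>3\|w_i\|\sqrt{\log d}\big)\le2d^{-7/2}.$$

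A union bound over $i$ gives $\|\Gamma\mathbf 1\|_\infty\le\Lambda$.

Next, write $s=s(Q)$, so that $\mathbb EW=m(m-1)s^2$. Since $X$ is one of $d$ Gaussian vectors, $\mathbb E\langle X,w\rangle^2\le C\|w\|^2\log d$ for every $w$, and $\mathbb E\|X\|^2\le Cd$. The variance formula for U-statistics gives

$$\operatorname{Var}W\le C'\,(m^3s^2\log d+m^2d\log d).$$

Choose $C_0$ large and apply Chebyshev's inequality. With probability at least $0.99$, the sample is regular and satisfies $W\le\gamma^2m^2/8$ if $s=0$, or $W\ge\gamma^2m^2/2$ if $s\ge\gamma$.

Finally, deleting a set $D$ of indices from a regular sample changes $W$ by

$$|2\,\mathbf 1_D^\top\Gamma\mathbf 1-\mathbf 1_D^\top\Gamma\mathbf 1_D|\le3|D|\Lambda .$$

Two regular samples at Hamming distance at most $2\varepsilon m$ thus have values of $W$ within $12\varepsilon m\Lambda=360c_0m^2$ of each other. Choose $c_0$ small enough that this is below $3\gamma^2m^2/8$.

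The test outputs $1$ exactly when its input is within distance $\varepsilon m$ of a regular sample with $W\ge\gamma^2m^2/2$. On the event above, it is correct after any $\varepsilon m$ replacements. This proves part 1. □
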